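\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\la}{\mathtt{a}}
\newcommand{\lb}{\mathtt{b}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}

\begin{document}

\title{The Unfolding Depth of Quadratic Word Equations is $\sqrt{N!}$, up to a Polynomial Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study string solvers that unfold a word equation from the left and stop when it recurs up to renaming. For an equation of size $N$ in which each variable occurs at most twice, Le bounded the length of a path without recurrence by $O(N^2N!)$. We determine the worst case up to a polynomial factor. Every such path has length $O(N^{5/4}\sqrt{N!})$, over any alphabet, and explicit equations over two letters have paths of length $\sqrt{N!}/N^{O(1)}$. The lower bound also holds for the size of every cyclic refutation of these equations in Le's calculus, and for the depth of every depth-first one. If back-links must point to ancestors, it holds for the logarithm of the size. The proof simulates the group of signed permutations by Nielsen transformations, using six auxiliary variables.

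\keywords{Word equations $\cdot$ Nielsen transformations $\cdot$ Cyclic proofs $\cdot$ Lower bounds}
\end{abstract}

\section{Introduction}

Many string solvers treat a word equation by comparing the first symbols of its sides and splitting into cases. This process can run forever. If the equation is \emph{quadratic}, so that each variable occurs at most twice, its size never grows and every infinite path repeats an equation. The solver can then link the repetition back to an earlier node and obtain a finite cyclic proof.

Le \cite{Le16} built a procedure on this idea. It recognises repetitions up to a renaming of variables and letters. By counting arrangements of symbols, Le bounded the paths of its unfolding trees by $O(N^2N!)$ for an equation of size $N$.

This count does not say how many arrangements one path can visit. Renaming identifies up to factorially many equations, and unfolding steps are often irreversible. Moreover, \emph{shortest} paths are polynomial for large classes of quadratic equations \cite{DM,Yon}. One might therefore hope for a single-exponential bound.

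We show that the factorial can be replaced by its square root, and that any further gain is at most polynomial. The hard equations are
\[
H_k:\qquad x\;pqqupu\;z_1z_1\,z_2z_2\cdots z_kz_k\;y\,\la\;=\;y\,dd\,x\,\lb ,
\]
where $\la,\lb$ are letters and all other symbols are variables. The equation $H_k$ has size $2k+14$ and is unsatisfiable. Replacing $\lb$ by $\la$ gives a satisfiable equation $H_k^+$.

\paragraph{Contributions.} All results concern a single equation, unfolded from the left.
\begin{itemize}
\item A path of distinct equations from a quadratic equation of size $N$ has $O(N^{5/4}\sqrt{N!})$ nodes (Theorem~\ref{thm:upper}). This bounds the recurrence of equations. It does not guarantee the arithmetic side conditions that a link needs when the input has length constraints.
\item For $H_k$, with $N=2k+14$, some path has $\sqrt{N!}/N^{O(1)}$ pairwise non-isomorphic equations. The same lower bound holds for the size of every closed tree, the depth of every depth-first one, and the logarithm of the size of every one with ancestor links. For closed trees of $H_k^+$ it survives arbitrary sound pruning (Theorem~\ref{thm:lower}).
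\item If each variable occurs at most once per side and renaming is not used, the worst-case path length is $\lfloor N/2\rfloor!$, again up to a polynomial factor (Theorem~\ref{thm:regular}).
\end{itemize}

\section{Preliminaries}

\subsection{Equations and Slides}

An equation $U=V$ is a pair of words over letters and variables. Its \emph{size} is the number of symbols in $UV$. It is \emph{regular} if each variable occurs at most once on each side. Two equations are \emph{isomorphic} if they differ by a permutation of the variables and a permutation of the letters. A \emph{class} is an isomorphism class. We write $W[P/x]$ for $W$ with every $x$ replaced by $P$.

Suppose that one side begins with a variable $x$ that occurs twice, and the other with a symbol $t\ne x$. The \emph{slide} with \emph{winner} $x$ replaces $x$ by $tx$ and cancels the two leading copies of $t$. In effect, it moves the leading $t$ to just before the other occurrence of $x$.

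In the calculi of \cite{Le16,Le18}, an expanded node has at most four children, which include the results of all applicable slides. The other steps erase a leading variable, identify the two leading variables, cancel equal leading symbols, or apply the substitution above to a variable that occurs once. They give strictly smaller equations. All steps preserve being quadratic and being regular.

A \emph{run} is a sequence of slides with one winner $x$ that moves an $x$-free prefix of the opposite side to just before the other $x$. A \emph{block move} exchanges two adjacent, possibly empty, factors of the string ``$U=V$''. A run, or any initial part of it, is a block move. Block moves are reversible and commute with renaming. An equation of size $N$ admits at most $(N+2)^3$ of them.

\subsection{Closed Trees}

An equation is \emph{feasible} if some positive lengths for its variables make its sides equally long. If the result of a slide is feasible, or satisfiable, then so is the original equation, by undoing the substitution.

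\begin{definition}\label{def:closed}
A finite unfolding tree is \emph{closed} if each leaf admits no slide, is infeasible, or is linked to an interior node with an isomorphic equation. It is \emph{depth-first} if, in some preorder traversal, every link points to an earlier node. It has \emph{ancestor links} if every link points to an ancestor.
\end{definition}

The definition is generous, which strengthens the lower bounds. It includes the refutations of \cite{Le16} for an input consisting of one equation. There, the length constraints collected along a path only express old lengths through new ones, so a leaf pruned by them is infeasible. The reduction trees of \cite{Le18} are closed trees with ancestor links.

\section{Illustrative Example}

A winner that occurs twice on one side drains the other side, and such a step need not be reversible. The factor $dd$ in $H_k$ lets symbols travel back. The following eleven runs exchange the letters $\la$ and $\lb$ and restore everything else. Each line shows the winner and the result.
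\[
\begin{array}{c@{\qquad}r@{\;=\;}l}
  & x\,e\la\,f\,e\lb\,f\,y & y\,dd\,x\\
y & f\,x\,e\la\,f\,e\lb\,y & y\,dd\,x\\
f & f\,x\,e\la\,y\,f\,e\lb\,y & dd\,x\\
d & x\,e\la\,y\,f\,e\lb\,y & d\,f\,d\,x\\
x & x\,e\la\,y\,f\,e\lb\,y & f\,dd\,x\\
f & e\la\,y\,x\,f\,e\lb\,y & f\,dd\,x\\
e & e\la\,y\,x\,ff\,e\lb\,y & dd\,x\\
d & x\,ff\,e\lb\,y & d\,e\la\,y\,d\,x\\
x & x\,ff\,e\lb\,y & e\la\,y\,dd\,x\\
e & ff\,x\,e\lb\,y & e\la\,y\,dd\,x\\
f & f\,e\la\,f\,x\,e\lb\,y & y\,dd\,x\\
y & x\,e\lb\,f\,e\la\,f\,y & y\,dd\,x
\end{array}
\]
The same runs work with longer words in place of $\la$ and $\lb$. We will use the frame $x,y,d$ in this way to edit the word between $x$ and $y$.

\section{Upper Bound}

Let $\BB_k$ be the group of permutations of $2k$ paired points that map pairs to pairs. It has order $2^kk!$. Since $(2^kk!)^2/(2k)!=4^k/\binom{2k}{k}$, we have, for $k\ge1$,
\begin{equation}\label{eq:order}
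\sqrt{(2k)!}\;\le\;2^kk!\;\le\;(4k)^{1/4}\sqrt{(2k)!}.
\end{equation}
We show that a sequence of slides is confined to one coset of this group. Permutations are composed from right to left.

\begin{lemma}\label{lem:coset}
Consider a quadratic equation of size $N$ in which $k$ variables occur twice. A sequence of slides from it through distinct equations has at most $2N\cdot2^kk!$ steps. If the equation is regular, it has at most $2N\cdot k!$ steps.
\end{lemma}

\begin{proof}
Treat the $N$ occurrences of symbols as distinct objects that slides move around. For an occurrence $x$ of a repeated variable, let $\bar x$ be the other one. The group $\BB_k$ acts on these $2k$ occurrences and fixes everything else. Add two markers, and encode $U=V$ by the permutation $\sigma$ with the two cycles $(m_1\,U)$ and $(m_2\,V)$.

Suppose that a slide with winner $x$ moves the first symbol $t$ of side $j$. Associate with it the permutation $\pi=(t\ \bar x)\,\sigma$. Then $\pi(m_j)=\bar x$, so the triple $(\pi,j,t)$ determines $\sigma$.

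Put $z=\sigma(t)$. The slide changes the equation, so $z\ne\bar x$. The new encoding sends $m_j$ to $z$, $t$ to $\bar x$, and $\sigma^{-1}(\bar x)$ to $t$. Thus it is
\[
\sigma'=(t\ z\ \bar x)\,\sigma=(z\ \bar x)\,\pi .
\]
If there is a next slide, its winner is $x$ or $z$. In the first case its permutation is $(z\ \bar x)\sigma'=\pi$. In the second it is $(x\ \bar z)\sigma'=(x\ \bar z)(z\ \bar x)\pi$, and $(x\ \bar z)(z\ \bar x)\in\BB_k$. So all the associated permutations lie in one coset of $\BB_k$, and there are at most $2N\cdot2^kk!$ triples.

In a regular equation, no occurrence changes sides, and $(x\ \bar z)(z\ \bar x)$ preserves sides. The subgroup of $\BB_k$ that preserves sides has order $k!$. \qed
\end{proof}

\begin{theorem}[Upper Bound]\label{thm:upper}
A path of distinct equations from a quadratic equation of size $N$ has $O(N^{5/4}\sqrt{N!})$ nodes. The equation has a closed tree with ancestor links of depth $O(N^{5/4}\sqrt{N!})$ and size $2^{O(N^{5/4}\sqrt{N!})}$.
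\end{theorem}

\begin{proof}
The equations of size $n$ on the path are consecutive and joined by slides. By Lemma~\ref{lem:coset} there are at most $1+2n\,2^{\lfloor n/2\rfloor}\lfloor n/2\rfloor!$ of them. Sum over $n\le N$ and apply \eqref{eq:order}. For the tree, link each node as soon as it has an isomorphic ancestor. \qed
\end{proof}

\section{The Hard Equations}

\subsection{Overview}

To match Lemma~\ref{lem:coset}, slides must move freely through a polynomial fraction of a coset of $\BB_k$. We can afford only a constant number of auxiliary variables, since each costs a factor of order $N$.

We first realise two operations on words by a bounded number of runs. We then express them as multiplications in $\BB_k$. Most elements of a coset have several cycles and do not describe a word. We repair them in such a way that neighbours stay close and few elements collide.

\subsection{Editing a Word}

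Write $\langle T;P\rangle$ for the equation $x\,T\,y\,\la=P\,y\,dd\,x\,\lb$, where $TP$ avoids $x,y,d$ and contains each of its variables twice. The final letters never move. We omit them, and everything below applies equally when both are $\la$. Put $G=pqqupu$.

\begin{lemma}\label{lem:frame}
Let $s,t,v$ be variables and $A,B,C,D$ words.
\begin{enumerate}
\item If the other $s$ lies in $A$ or $C$, then eight runs lead from $\langle A\,sB\,tC\,tD;\epsilon\rangle$ to $\langle (A\,tC)[tDs/s];\,sB\rangle$.
\item If the other $v$ lies in $A$, $C$ or $D$, then three runs lead from $\langle A\,vC\,sD;\,sB\rangle$ to $\langle (A\,sD)[sBv/v]\;v\;C[sBv/v];\,\epsilon\rangle$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, put $T=(A\,tC)[tDs/s]$. The winners and results are
\[
\begin{array}{c@{\qquad}r@{\;=\;}l}
y & tD\,xA\,sB\,tC\,y & y\,dd\,x\\
t & tD\,xA\,sB\,y\,tC\,y & dd\,x\\
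d & xA\,sB\,y\,tC\,y & d\,tD\,d\,x\\
x & xA\,sB\,y\,tC\,y & tD\,dd\,x\\
t & sB\,y\,xA\,tC\,y & tD\,dd\,x\\
s & sB\,y\,x\,T\,y & dd\,x\\
d & x\,T\,y & d\,sB\,y\,d\,x\\
x & x\,T\,y & sB\,y\,dd\,x .
\end{array}
\]
For the second, let $s$ win and move $xA$. This gives $vC\,xA\,sD\,y=sB\,y\,dd\,x$. Next let $v$ win and move $sB$. Finally let $y$ win and move everything that precedes $x$ on the left side. \qed
\end{proof}

In the next lemma, $e_1$ and $e_2$ denote words that begin with the variable $e$, and likewise for $f$ and $g$. The word $Z$ is an arbitrary prefix. We write $W\leftrightarrow_cW'$ if each of $\langle W;\epsilon\rangle$ and $\langle W';\epsilon\rangle$ reaches the other in at most $c$ runs.

\begin{lemma}\label{lem:edit}
The following relations hold.
\begin{align}
Z\,e_1f_1e_2f_2&\;\leftrightarrow_{11}\;Z\,e_2f_1e_1f_2,\label{eq:exchange}\\
Z\,e_1e_2f_1f_2g_1g_2&\;\leftrightarrow_{11}\;Z\,f_2e_1f_1g_1e_2g_2,\label{eq:three}\\
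GZ\,e_1e_2f_1f_2&\;\leftrightarrow_{33}\;GZ\,f_1e_2e_1f_2.\label{eq:flip}
\end{align}
\end{lemma}

\begin{proof}
Relation \eqref{eq:exchange} is its own converse. For it and for both directions of \eqref{eq:three}, apply the two parts of Lemma~\ref{lem:frame} in turn, with the following choices.
\[
\begin{array}{l@{\qquad}c@{\quad}c@{\qquad}l@{\qquad}c}
 & sB & tD & \text{intermediate equation} & vC\\ \hline
\eqref{eq:exchange} & e_1 & f_2 & \langle Zf_1f_2e_2;\,e_1\rangle & f_1f_2\\
\eqref{eq:three}\text{ forwards} & f_2 & g_2 & \langle Ze_1e_2g_2f_1g_1;\,f_2\rangle & e_2g_2\\
\eqref{eq:three}\text{ backwards} & f_2 & e_2g_2 & \langle Ze_1e_2g_2f_1g_1;\,f_2\rangle & g_2
\end{array}
\]
For \eqref{eq:flip}, use \eqref{eq:three} on $q,e,f$, then \eqref{eq:exchange} on $p,f$, and then \eqref{eq:three} backwards on $q,u,e$:
\begin{align*}
p\,q\,(qupuZ)\,e_1e_2f_1f_2
&\leftrightarrow_{11} p\,e_2\,q\,e_1f_1\,(qupuZ)\,f_2\\
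&=(pe_2qe_1)(f_1qu)(puZ)\,f_2\\
&\leftrightarrow_{11}(puZ)(f_1qu)(pe_2qe_1)\,f_2\\
&=p\,(uZf_1)\,q\,(up)\,e_2\,q\,(e_1f_2)\\
&\leftrightarrow_{11} p\,q\,q\,(up)(uZf_1)\,e_2\,(e_1f_2).
\end{align*}
The first and last words are the two sides of \eqref{eq:flip}. \qed
\end{proof}

We call \eqref{eq:exchange} an \emph{exchange} and \eqref{eq:flip} a \emph{flip}.

\subsection{Tours}

Order the variables $z_1<\dots<z_k$, and give each such variable $e$ two \emph{tokens} $e,\bar e$. Put $\tau_e=(e\ \bar e)$ and $\tau_R=\prod_{e\in R}\tau_e$. Let $\tau$ be the product of all $\tau_e$. Then $\BB_k$ is the centraliser of $\tau$ among permutations of the tokens.

The cosets $\BB_k\gamma$ correspond bijectively to the perfect matchings $\mu=\gamma^{-1}\tau\gamma$. Call a coset \emph{connected} if $\tau$ and $\mu$ generate a transitive group, that is, if the two matchings form one alternating cycle. There are $(2k-2)!!=2^{k-1}(k-1)!$ connected cosets, and they are conjugate under $\BB_k$.

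A \emph{tour} is a permutation $w$ of the tokens with one cycle. Two variables are \emph{interlaced} in $w$ if their tokens alternate along it. Fix a token $\omega$. Let $\operatorname{word}(w)$ be the list $w(\omega),w^2(\omega),\dots,w^{2k}(\omega)$ with bars removed, and put
\[
E(w)=\langle G\operatorname{word}(w);\,\epsilon\rangle .
\]
Comparing successors on the two sides of \eqref{eq:exchange} and \eqref{eq:flip} gives two facts. If $e,f$ are interlaced, an exchange turns $w$ into $\tau_e\tau_fw$. If they are not, a flip in one of its two directions turns $w$ into $(e\ f)(\bar e\ \bar f)\,w$, for a suitable naming of the tokens of $f$. Both operations keep $\omega$ last.

\begin{lemma}\label{lem:rigid}
Distinct tours in one connected coset give non-isomorphic equations.
\end{lemma}

\begin{proof}
If $E(w)$ and $E(w')$ are isomorphic, the map $\varphi\colon w^i(\omega)\mapsto w'^i(\omega)$ commutes with $\tau$. It conjugates $w$ to $w'$, so it also commutes with $\mu$. As it fixes $\omega$, transitivity makes it the identity. \qed
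\end{proof}

\begin{lemma}\label{lem:local}
Let $w$ and $hw$ be tours in a connected coset, with $h\in\BB_k$. Suppose that $h$ moves tokens of at most four variables, and induces the identity or a transposition on variables. Then $E(w)$ reaches $E(hw)$ in at most $66$ runs.
\end{lemma}

\begin{proof}
First let $h=\tau_R$, for a nonempty set $R$ of any size, and pick $e\in R$. The permutation $\tau_ew$ has two cycles. Since $\tau_Rw$ has one, some $f\in R\setminus\{e\}$ has a token in each. So $e,f$ are interlaced in $w$, and we exchange them. By induction, $|R|/2$ exchanges lead to $hw$.

Now let $h$ induce the transposition of $e$ and $f$. We make these variables non-interlaced by at most one exchange. If they are interlaced, write $w=(e\,A\,f\,B\,\bar e\,C\,\bar f\,D)$. Some variable $g$ has one token in $A\cup C$ and one in $B\cup D$. Otherwise both $Y=\{e,\bar e\}\cup A\cup C$ and $w(Y)=\{f,\bar f\}\cup A\cup C$ would be $\tau$-invariant. Then $Y$ would be $\mu$-invariant too, contradicting connectedness.

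After renaming tokens and possibly interchanging $e$ and $f$, the cyclic order is $e\,g\,f\,\bar g\,\bar e\,\bar f$. In $\tau_g\tau_fw$ it is $e\,\bar g\,\bar e\,f\,g\,\bar f$, so $e,f$ are no longer interlaced.

Next flip $e,f$. The resulting tour differs from $hw$ by a factor $\tau_R$ with $|R|\le5$, and at most two exchanges finish the task. In total we used at most three exchanges and one flip. \qed
\end{proof}

\subsection{Repairing a Permutation}

For any permutation $\gamma$ of the tokens, form a multigraph whose vertices are the cycles of $\gamma$. Each variable $e$ is an edge joining the cycles of $e$ and $\bar e$. Let $R(\gamma)$ be its minimum spanning forest: the set of edges whose ends are not joined by a path of smaller edges. Put
\[
\rho(\gamma)=\tau_{R(\gamma)}\,\gamma .
\]
If $\gamma$ lies in a connected coset, the multigraph is connected, because a set invariant under $\gamma$ and $\tau$ is invariant under $\mu$. Each edge of the spanning tree merges two cycles, so $\rho(\gamma)$ is a tour in the same coset. The map $\rho$ fixes tours.

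As \emph{generators} of $\BB_k$ we take the elements $\tau_e$, $(e\ f)(\bar e\ \bar f)$ and $(e\ \bar f)(\bar e\ f)$. They are involutions. By placing one pair at a time, every element is a product of at most $k$ of them.

\begin{lemma}\label{lem:near}
If $\gamma$ lies in a connected coset and $\eta$ is a generator, then $E(\rho(\gamma))$ reaches $E(\rho(\eta\gamma))$ in at most $66$ runs.
\end{lemma}

\begin{proof}
Multiplying any permutation by a transposition identifies two vertices of its multigraph, or undoes such an identification. An identification cannot add an edge to the minimum spanning forest, and it lowers the size of that forest by at most one. Hence $R(\gamma)$ and $R(\eta\gamma)$ differ in at most two variables. Lemma~\ref{lem:local} therefore applies to $h=\tau_{R(\eta\gamma)}\,\eta\,\tau_{R(\gamma)}$. \qed
\end{proof}

Call a variable \emph{live} in a tour $w$ if it is interlaced with no smaller variable. Let $\ell(w)$ be the number of live variables.

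\begin{lemma}\label{lem:live}
The mean $\beta_k$ of $3^{\ell(w)}$ over all tours on $k$ variables is $O(k^{56})$.
\end{lemma}

\begin{proof}
Put $\beta_0=1$. Deleting the largest variable from a uniform tour on $n+1$ variables leaves a uniform tour and does not affect the liveness of the others. In particular $\beta_n\le\beta_{n+1}$.

The deleted variable is live exactly when each of the two arcs between its tokens consists of complete pairs. The probability that they consist of $i$ and $n-i$ pairs, respectively, is
\[
\binom ni\frac{(2i)!\,(2n-2i)!}{(2n+1)!}\;\le\;\frac1{(2n+1)\binom ni},
\]
since $\binom{2n}{2i}\ge\binom ni^2$. Given the sets of variables in the two arcs, their arrangements are independent and uniform, and variables in different arcs are not interlaced. Therefore
\[
\beta_{n+1}\le\beta_n+\frac2{2n+1}\sum_{i=0}^n\frac{\beta_i\,\beta_{n-i}}{\binom ni}.
\]
For $i\le n/2$ we have $\beta_i\le3^i$, $\beta_{n-i}\le\beta_n$ and $\binom ni\ge\binom{2i}i\ge4^i/(2i+1)$. By symmetry the sum is at most $2\beta_n\sum_{i\ge0}(2i+1)(3/4)^i=56\beta_n$. Thus $\beta_{n+1}\le\beta_n(1+112/(2n+1))$, which gives the claim. \qed
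\end{proof}

\begin{lemma}\label{lem:fibres}
There is a connected coset $\Omega$ such that, after at most $|\Omega|/(4k+4)$ of its elements are discarded, each tour has at most $k^{O(1)}$ preimages in $\Omega$ under $\rho$.
\end{lemma}

\begin{proof}
There are $(2k-1)!$ tours and $(2k-2)!!$ connected cosets. So for some connected coset $\Omega$, the sum of $3^{\ell(w)}$ over its tours is at most $(2k-1)!!\,\beta_k\le|\Omega|\beta_k$.

Let $\gamma\in\Omega$, $w=\rho(\gamma)$ and $e\in R(\gamma)$. The two cycles of $\tau_ew$ correspond to the two components of the spanning tree with $e$ removed. The ends of any edge $f<e$ are joined by tree edges smaller than $e$. Hence both tokens of $f$ lie in one of these cycles, and $f$ is not interlaced with $e$. So $R(\gamma)$ consists of live variables of $w$. Since $\gamma=\tau_{R(\gamma)}w$, the tour $w$ has at most $2^{\ell(w)}$ preimages.

It follows that at most $(2/3)^L\beta_k|\Omega|$ elements $\gamma$ have $\ell(\rho(\gamma))>L$. Discard these, for $L=\log_{3/2}((4k+4)\beta_k)$. The remaining fibres have size at most $2^L$, which is $k^{O(1)}$ by Lemma~\ref{lem:live}. \qed
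\end{proof}

\section{Lower Bound}

\subsection{Havens}

Consider the directed graph whose vertices are classes and whose edges are slides, with loops omitted. The \emph{component} of an equation is the strongly connected component of its class.

A \emph{haven of order $r$} \cite{JRST} in a digraph $\CC$ assigns to each set $X$ of fewer than $r$ vertices a strongly connected component $K(X)$ of $\CC-X$, such that $K(Y)\subseteq K(X)$ whenever $X\subseteq Y$.

\begin{lemma}\label{lem:haven}
Let a finite group act simply transitively on a set $\Omega$. Fix a symmetric generating set such that every element is a product of at most $k$ generators. Let $E_\gamma$, for $\gamma\in\Omega$, be quadratic equations of size $N$ satisfying two conditions.
\begin{enumerate}
\item For each $\gamma$ and each generator $\eta$, the equation $E_\gamma$ reaches $E_{\eta\gamma}$ in at most $c$ runs.
\item After at most $|\Omega|/(4k+4)$ elements are discarded, each class contains $E_\gamma$ for at most $F$ elements $\gamma$.
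\end{enumerate}
Then these equations have a common component $\CC$, and it has a haven of order
\[
r=\left\lceil\frac{|\Omega|}{(4k+4)\,F\,(N+2)^{3c}}\right\rceil .
\]
\end{lemma}

\begin{proof}
The first condition gives a common component. Let $|X|<r$. Call $\gamma$ \emph{bad} if it is discarded, or if $E_\gamma$ is within $c$ block moves of an equation whose class is in $X$. At most $|X|(N+2)^{3c}$ classes are that close to $X$. So fewer than $|\Omega|/(2k+2)$ elements are bad. If neither $\gamma$ nor $\eta\gamma$ is bad, their equations reach each other in $\CC-X$.

Fix for each group element an expression in at most $k$ generators. Choose $\gamma$ and a group element independently and uniformly, and apply the generators one at a time. For each fixed expression, every point on this path is uniform in $\Omega$. The path has at most $k+1$ points, so with probability greater than $1/2$ none is bad.

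Consequently some $\gamma$ is joined by such paths to more than half of $\Omega$. Let $K(X)$ be the unique strongly connected component of $\CC-X$ that contains the class of $E_\gamma$ for more than half of all $\gamma$. Uniqueness gives $K(Y)\subseteq K(X)$ for $X\subseteq Y$. \qed
\end{proof}

\begin{proposition}\label{prop:haven}
The components of $H_k$ and $H_k^+$ have havens of order at least $2^kk!/k^{O(1)}$.
\end{proposition}

\begin{proof}
Take $\Omega$ from Lemma~\ref{lem:fibres}. The tour $(z_1\,\bar z_1\cdots z_k\,\bar z_k)$ lies in a connected coset, since its matching $\mu$ pairs $\bar z_i$ with $z_{i+1}$ cyclically. So $\Omega$ contains a conjugate $w$ of it under $\BB_k$. Choose $\omega$ so that $E(w)$ is isomorphic to $H_k$, or to $H_k^+$ if both final letters are $\la$.

Apply Lemma~\ref{lem:haven} to $E_\gamma=E(\rho(\gamma))$. Lemma~\ref{lem:near} gives $c=66$, and Lemmas~\ref{lem:rigid} and~\ref{lem:fibres} give $F=k^{O(1)}$. \qed
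\end{proof}

\subsection{Depth and Size}

\begin{lemma}\label{lem:trees}
Let $E$ be a feasible quadratic equation whose component $\CC$ has a haven of order $r\ge2$. Every closed tree for $E$ has at least $r$ nodes. If it is depth-first, it has a root-to-leaf path with at least $r$ nodes. If it has ancestor links, it has at least $2^{r-1}$ nodes. When $E$ is also satisfiable, this remains true if arbitrary unsatisfiable leaves are allowed.
\end{lemma}

\begin{proof}
Every equation in $\CC$ admits a slide and reaches the class of $E$. So it is feasible, and it is satisfiable if $E$ is. A node with its class in $\CC$ is therefore interior or linked to an interior node of the same class.

View the tree, with its links, as a digraph. The \emph{trace} of a walk is its sequence of classes, with consecutive repetitions removed. A set $S$ of nodes \emph{covers} a strongly connected subgraph $K$ of $\CC$ if every walk in $K$ is the trace of a walk in $S$. By the previous paragraph, every walk in $\CC$ from the class of $E$ is a trace. Any walk in $\CC$ is a suffix of such a walk, so the set of all nodes covers $\CC$.

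If $S$ covers $K$, then so does some strongly connected component of $S$. This is clear if $K$ is one vertex. Otherwise, suppose that each component misses some walk, and take a closed walk in $K$ containing all the missed walks. Repeat it $|S|$ times and lift the result to $S$. The lift changes component fewer than $|S|$ times. So one repetition is traced within a single component, a contradiction.

We now construct nonempty strongly connected sets $S_0\supset\dots\supset S_{r-1}$, with $S_i$ covering $K(X_i)$ and $|X_i|\le i$. Start with $X_0=\emptyset$. Given $S_i$, choose \emph{any} node $v_i\in S_i$, and add its class to $X_i$ to form $X_{i+1}$. Then $S_i\setminus\{v_i\}$ covers $K(X_{i+1})$, and one of its strongly connected components serves as $S_{i+1}$. This already gives $|S_0|\ge r$.

In a depth-first tree, let $v_i$ be the first node of $S_i$ in preorder. An edge leaving the subtree of $v_i$ is a link to a node before $v_i$, so $S_i$ lies in that subtree. Hence $v_0,\dots,v_{r-1}$ lie on one path.

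With ancestor links, a subtree can be entered only through the tree edge to its root. So every strongly connected set is connected by tree edges. Let $v_i$ be a centroid of the tree on $S_i$, that is, a node whose removal leaves parts of size at most $|S_i|/2$. Then $|S_{i+1}|\le|S_i|/2$, and $|S_0|\ge2^{r-1}$. \qed
\end{proof}

\begin{theorem}[Lower Bound]\label{thm:lower}
There is a constant $\kappa$ such that the following holds for all large $N$. Put $k=\lfloor(N-14)/2\rfloor$ and $r=\sqrt{N!}/N^\kappa$. Then $H_k$ has size at most $N$, and:
\begin{enumerate}
\item some path of unfoldings from $H_k$ consists of at least $r$ pairwise non-isomorphic equations;
\item every closed tree for $H_k$ has at least $r$ nodes;
\item every depth-first closed tree for $H_k$ has depth at least $r$;
\item every closed tree for $H_k$ with ancestor links has at least $2^r$ nodes.
\end{enumerate}
The same holds for $H_k^+$, even if arbitrary unsatisfiable leaves are allowed.
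\end{theorem}

\begin{proof}
Give $d$ length $k+3$ and every other variable length $1$. This shows that both equations are feasible, and the corresponding powers of $\la$ solve $H_k^+$. By \eqref{eq:order}, $2^kk!\ge\sqrt{N!}/N^8$. Items 2--4 now follow from Proposition~\ref{prop:haven} and Lemma~\ref{lem:trees}. For item 1, apply item 3 to the tree that links each node as soon as it has an isomorphic ancestor, and drop the leaf of a longest path. \qed
\end{proof}

By Theorem~\ref{thm:upper}, the value of $r$ in items 1, 3 and 4 is optimal among quadratic equations, up to a polynomial factor.

\subsection{Regular Equations}

Lemma~\ref{lem:coset} shows that regular equations fall short of $\sqrt{N!}$ by a factor of about $2^{N/2}$. Without renaming, this smaller bound is attained too.

\begin{theorem}\label{thm:regular}
The longest path of distinct equations from a regular equation of size at most $N$ has between $\lfloor N/2\rfloor!/N^{O(1)}$ and $O(N\lfloor N/2\rfloor!)$ nodes.
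\end{theorem}

\begin{proof}
The upper bound follows by summing the second bound of Lemma~\ref{lem:coset}.

For the lower bound, let $\Omega$ be the set of orderings $W$ of $k=\lfloor N/2\rfloor-3$ variables, and let $E_W$ be $xWy\la=yWx\lb$. The symmetric group acts on positions. Each of its elements is a product of at most $k$ rotations of suffixes. If $W=APQ$ with $P,Q$ nonempty, four runs give
\[
\begin{aligned}
(xAPQy=yAPQx)&\to(QxAPy=yAPQx)\to(QxAPy=PyAQx)\\
&\to(xAQPy=PyAQx)\to(xAQPy=yAQPx).
\end{aligned}
\]
Their winners are $y$, the first variable of $Q$, the first variable of $P$, and $x$.

Lemmas~\ref{lem:haven} and~\ref{lem:trees} hold, with the same proofs, when isomorphism is replaced by equality. With $c=4$ and $F=1$ they give a haven of order $k!/k^{O(1)}$. A path of this length follows as in Theorem~\ref{thm:lower}. \qed
\end{proof}

\section{Related Work}

\paragraph{String Solvers.}
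Our calculus, the notion of isomorphism and the bound $O(N^2N!)$ come from \cite{Le16}. Trees with ancestor links represent all solutions in \cite{Le18}. For those trees, item 4 of Theorem~\ref{thm:lower} shows that factorial depth does not yield factorial running time. Lin and Majumdar \cite{LM} attach counters to the graph of unfoldings to handle lengths. Gambhir \cite{Gam} proved that general word equations with length constraints are undecidable. That proof uses, for a different purpose, a closed walk at $AABC=CDDB$, a rotation of the smallest nonempty instance of our frame.

\paragraph{Nielsen Graphs.}
The closest work is that of Day and Manea \cite{DM} on regular equations without renaming. They prove polynomial diameter, factorial bounds on the size of components, and unbounded DAG-width. The coset in Lemma~\ref{lem:coset} is an analogue of their invariant. Yonemoto \cite{Yon} extends the diameter bound to quadratic equations with one linear side, whose components reduce to regular ones.

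A large component need not contain a long simple path, so size bounds do not imply our lower bounds. Our havens also quantify the DAG-width. A haven of order $r$ lets the robber escape $r-1$ cops in the game of \cite{BDHKO}. So the proof of Theorem~\ref{thm:regular} gives regular equations in $n$ variables whose graphs have DAG-width $n!/n^{O(1)}$.

\paragraph{Borrowed Techniques.}
The four runs in Theorem~\ref{thm:regular} form a switch move for Rauzy induction, as in \cite{Fic}. The first paragraph of the proof of Lemma~\ref{lem:local} is the classical transformation of Euler tours \cite{Kot,Pev}. Live chords appear in quasi-tree expansions \cite{CKS}. The averaging in Lemma~\ref{lem:haven} is the standard expansion argument for Cayley graphs \cite{BS}. The covering argument in Lemma~\ref{lem:trees} follows McNaughton \cite{McN}, and its exponential conclusion parallels the bound of Gruber and Holzer for regular expressions \cite{GH}.

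\section{Conclusion and Future Work}

Up to a polynomial factor, the longest path of non-isomorphic equations from a quadratic equation of size $N$ has length $\sqrt{N!}$. Our proof gives a value of $\kappa$ of a few hundred, which we have not tried to reduce.

Two questions remain open. The first is whether Theorem~\ref{thm:regular} holds with renaming. The second concerns solvers that may unfold at either end. Such a solver refutes $H_k$ at once from its last letters, and our theorems do not determine its worst case.

\end{document}
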